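\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\title{OPTIMAL SENSING BEYOND THE PLANE:\\ SPHERE PACKINGS AND THE LIMITS OF UNIFORM DESIGN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M\times N$ matrices with unit columns that maximize the smallest singular value among all submatrices of $K$ columns, for fixed $M\ge3$ and large $N$. When the number $r=N-K\ge2$ of failed sensors is $o(N)$, the square of the optimum is $N/M-r+(1+o(1))c_{M,r}N^{-2/(M-1)}$, where $c_{M,r}$ is given by the best density of a multiple packing of $\mR^{M-1}$. For two failures, finding this constant is equivalent to the sphere packing problem, and we obtain it in closed form for $M=3,4,9,25$. When a fixed fraction $p$ of the sensors is active, we ask whether uniformly distributed columns are asymptotically optimal. For $M=3$ they are not, with at most finitely many exceptional $p$. They are also suboptimal for almost every $p$ when $M=4$ and, in every dimension $M\ge3$, for a dense open set of $p$ that includes all $p$ close to $1$.
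\end{abstract}

\section{Introduction}

Suppose that $N$ sensors observe an $M$-dimensional signal, and that an unknown set of only $K$ of them will be working when an estimate is needed. Achanta, Xu and Dasgupta \cite{AXD,ADX} asked for the sensing directions that give the best guarantee. They found them for $M=2$ and $K=3$, where evenly spread lines are usually not the answer, and left larger $M$ and $K$ open. We treat every fixed dimension $M\ge3$, with many sensors. Two applications lead to our two questions.

\subsection{Signal Estimation with Few Failures}

Let the columns of $A\in\mR^{M\times N}$ be the unit sensing vectors, and let $A_{KS}$ consist of those in the active set $KS$. Least squares recovery from noisy values of $A_{KS}^Tx$ amplifies the noise by up to $1/\sigma_{\min}(A_{KS})$. What is the best worst-case value when $r=N-K$ sensors fail?

For one failure the optimal designs are the tight frames, that is, $AA^T=(N/M)I$; see \cite{GKK,HP}. For more failures, optimality results commonly take tightness as a constraint. Among tight frames, the best for two failures are those of least coherence \cite{HP,BP}. Bounds for particular constructions under many failures appear in \cite{FM,Wang}.

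Theorem \ref{thm:few} gives the asymptotic optimum over \emph{all} matrices with unit columns, whenever $2\le r=o(N)$. The answer is expressed through the best density of an average-radius multiple packing, a notion from list decoding \cite{ZV}. For $r=2$ this is the sphere packing density. Thus the hexagonal, face-centered cubic, $E_8$ and Leech lattices yield asymptotically optimal designs for $M=3,4,9,25$. For $r\ge3$ we bound the density but do not evaluate it. Packing constants are known to govern the separation of many points on a manifold \cite{BHS}. The new difficulties here are to rule out a gain from giving up tightness, and to do so uniformly in $r$.

\subsection{Source Monitoring in Space}

Place signal strength sensors on a sphere around a source in $\mR^3$, and activate a fraction $p$ of them at a time. As in the planar model of \cite{AXD}, the Fisher information is a multiple of $A_{KS}A_{KS}^T$, where the columns are now the sensor directions. Should the sensors be spread uniformly?

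Symmetry suggests that they should. Indeed, Colbrook and Stepaniants \cite[Section 7]{CS} show that uniformly random directions are asymptotically optimal when both $M$ and $N/M$ tend to infinity. Fixed dimension is different. For $M=3$, the uniform design loses a constant factor, depending on $p$, for all but finitely many $p$. These include every rational $p\ne1/2$ (Theorem \ref{thm:three}). It loses for almost every $p$ when $M=4$ (Theorem \ref{thm:four}), and for a dense open set containing all $p$ near $1$ for each $M\ge3$ (Theorem \ref{thm:all}). The reason is that some spherical harmonic can be added to the density of the sensors at almost no first-order cost, with a gain at second order. Exceptional parameters arising from zeros of spherical multipliers go back to Ungar \cite{Ungar}; we need to exploit near zeros as well.

Section \ref{sec:form} states the problem and Section \ref{sec:tools} derives the basic estimates. Section \ref{sec:opt} treats few failures and Section \ref{sec:unif} treats the uniform design.

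\section{Problem Formulation}\label{sec:form}

Fix $M\ge3$ and put $d=M-1$. Constants $c,C$ and implied constants may depend on $M$. For $A=[a_1,\dots,a_N]$ with unit columns, set
\[
\lambda(A,K)=\min_{|KS|=K}\sigma_{\min}^2(A_{KS}),\qquad
\lambda^*(M,N,K)=\max_A\lambda(A,K).
\]
We regard the columns as points of the space $\mP$ of lines in $\mR^M$, with the angle as distance. Its volume is $\omega=\pi^{M/2}/\Gamma(M/2)$. The unit ball of $\mR^d$ has volume $V_d$.

For $r\ge2$, a multiset $X\subset\mR^d$ is an \emph{$r$-packing} if any $r$ of its points satisfy
\begin{equation}\label{eq:pack}
\min_{z\in\mR^d}\frac1r\sum_{i=1}^r|y_i-z|^2=\frac1{r^2}\sum_{i<j}|y_i-y_j|^2\ \ge\ 1.
\end{equation}
Let $D_{d,r}$ be the supremum of the upper densities of $r$-packings, in points per unit volume. An open unit ball contains fewer than $r$ points of $X$, and $\lfloor r/2\rfloor$ copies of $3\mathbb Z^d$ form an $r$-packing. Hence
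\begin{equation}\label{eq:Dbounds}
3^{-d-1}r\le D_{d,r}\le r/V_d .
\end{equation}

For $0<p<1$ and a probability measure $\mu$ on $\mP$, define
\begin{equation}\label{eq:Lambda}
\Lambda_p(\mu)=\min_{|x|=1}\ \max_{t\ge0}\Big[pt^2-\int\big(t^2-\langle a,x\rangle^2\big)_+\,d\mu(a)\Big].
\end{equation}
The inner maximum is the integral of $\langle a,x\rangle^2$ over the portion of $\mu$, of mass $p$, on which it is smallest. So $\lambda(A,K)=N\Lambda_{K/N}(\mu_A)$, where $\mu_A$ is the empirical measure of the columns. The functional is $1$-Lipschitz in $p$ and weakly continuous in $\mu$. Therefore, as $N\to\infty$ with $K/N\to p$,
\[
\lambda^*(M,N,K)/N\to\Lambda_p^*:=\max_\mu\Lambda_p(\mu).
\]
Designs whose columns become equidistributed have instead the limit $\Lambda_p(\mu_0)$, where $\mu_0$ is the uniform measure. The set
\[
E_M=\{p\in(0,1):\Lambda_p(\mu_0)=\Lambda_p^*\}
\]
is closed in $(0,1)$. For $p\notin E_M$, every equidistributed sequence of designs misses the optimum by a constant factor.

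\section{Derivation of the Basic Estimates}\label{sec:tools}

\subsection{Finite Packings and Tight Frames}

The constant in the next lemma does not depend on $r$.

\begin{lemma}\label{lem:cube}
Let $Q\subset\mR^d$ be a cube of side $L\ge1$, and write $D=D_{d,r}$.

(a) An $r$-packing in $Q$ has at most $(1+CL^{-1/2})DL^d$ points.

(b) There are $r$-packings $X'\subset X\subset Q$ such that $|X'|\ge(1-CL^{-1/2})DL^d$ and every point of $X'$ is within $\sqrt L$ of at least $r$ points of $X$.
\end{lemma}

\begin{proof}
Given an $r$-packing $X\subset Q$, let $X'$ consist of its points that are within $\sqrt L$ of at least $r$ points of $X$. A subcube of diameter at most $\sqrt L$ contains fewer than $r$ points of $X\setminus X'$. By \eqref{eq:Dbounds},
\[
|X\setminus X'|\le CrL^{d/2}\le CL^{-1/2}DL^d .
\]
By averaging, some translate of a nearly optimal $r$-packing has at least $(1-L^{-1/2})DL^d$ points in $Q$. This gives (b).

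For (a), repeat $X'$ periodically, with gaps $\sqrt L+2$ between the cubes. Suppose that $r$ of the resulting points have mean squared distance less than $1$ from some $z$. One of them, $y$, has $|y-z|<1$, and we may assume $y\in Q$. Those lying in other cubes are farther than $\sqrt L+1$ from $z$. Replace them by unused points of $X$ within $\sqrt L$ of $y$. The mean does not increase, which contradicts \eqref{eq:pack} for $X$. So the periodic set is an $r$-packing, and $|X'|\le D(L+\sqrt L+2)^d$.
\end{proof}

For a set $R$ of $r$ column indices, put
\[
\rad^2(R)=\min_{x\in\mP}\frac1r\sum_{i\in R}\sin^2\angle(a_i,x)
=1-\lambda_{\max}\Big(\frac1r\sum_{i\in R}a_ia_i^T\Big).
\]
If $A$ is a tight frame, then
\begin{equation}\label{eq:tight}
\lambda(A,N-r)=\frac NM-r+r\min_{|R|=r}\rad^2(R).
\end{equation}
We obtain tightness from a local form of the radial isotropic normalization \cite{Forster}.

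\begin{lemma}\label{lem:tight}
If $\mu_A\to\mu_0$ along a sequence of designs, there are matrices $T\to I$ such that the vectors $Ta_i/|Ta_i|$ eventually form a tight frame. This changes every $\rad^2(R)$ by a factor $1+o(1)$, uniformly in $R$.
\end{lemma}

\begin{proof}
On symmetric matrices $Z$ of trace zero, the functions $\int\log(a^Te^Za)\,d\mu_A$ converge locally uniformly to $\int\log(a^Te^Za)\,d\mu_0$. The limit vanishes at $Z=0$. It is positive elsewhere, since $\log(a^Te^Za)>a^TZa$ for almost all $a$. So the functions have local minimizers $Z\to0$.

Put $T=e^{Z/2}$ and $b_i=Ta_i/|Ta_i|$. For symmetric $W$ of trace zero, $Te^WT$ is positive definite with determinant $1$. Hence $\sum\log(b_i^Te^Wb_i)$ has a local minimum at $W=0$. Thus $\sum b_i^TWb_i=0$ for all such $W$, which is tightness. The last claim follows from $\sin\angle(a,x)=|a\wedge x|/(|a||x|)$.
\end{proof}

\subsection{Perturbing the Uniform Measure}

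Under the uniform measure on the sphere, $\langle a,x\rangle$ has a density $w(y)$ proportional to $(1-y^2)^{(M-3)/2}$. Given $p$, define $s=\sin\tau$, with $0<\tau<\pi/2$, by $\int_{-s}^sw=p$. Set
\[
\cE f(x)=\int_{|\langle a,x\rangle|\le s}f\,d\mu_0,\qquad
\cH f(x)=\int\big(s^2-\langle a,x\rangle^2\big)_+f\,d\mu_0,\qquad
\kappa=\frac1{8w(0)}.
\]

\begin{lemma}\label{lem:gain}
Let $f$ be a continuous function on $\mP$ with mean zero and $|f|\le1$. If $\kappa s(\cE f)^2-\cH f>0$ everywhere, then $p\notin E_M$.
\end{lemma}

\begin{proof}
Take $\mu=(1+f)\mu_0$ and fix $x$. At $t=s$ the bracket in \eqref{eq:Lambda} equals $\Lambda_p(\mu_0)-\cH f(x)$. Its derivative in $t$ is $2t(p-\Phi(t))$, where $\Phi(t)=\mu\{|\langle a,x\rangle|\le t\}$ has Lipschitz constant $W=4w(0)$. The number $\Delta=\Phi(s)-p=\cE f(x)$ satisfies $|\Delta|\le p\le Ws/2$. Move $t$ from $s$ to $s-\Delta/W$. Along the way $t\ge s/2$, so the bracket grows by at least $s\Delta^2/(2W)=\kappa s\Delta^2$.
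\end{proof}

All degrees $j,\ell$ below are even. Put $\alpha=(M-2)/2$, and let $P_\ell$ be the Gegenbauer polynomial for the weight $w$, with $P_\ell(1)=1$. By the Funk--Hecke formula, $\cE$ and $\cH$ multiply spherical harmonics of degree $\ell\ge2$ by
\[
e_\ell=\int_{-s}^sP_\ell\,w,\qquad h_\ell=\int_{-s}^s(s^2-y^2)P_\ell\,w .
\]
With $\nu_\ell=\ell(\ell+M-2)$ we have $((1-y^2)wP_\ell')'=-\nu_\ell wP_\ell$. Integration by parts gives
\begin{equation}\label{eq:parts}
\begin{aligned}
\nu_\ell e_\ell&=-2(1-s^2)w(s)P_\ell'(s),\\
(\nu_\ell-2M)h_\ell&=2(1-Ms^2)e_\ell-4s(1-s^2)w(s)P_\ell(s).
\end{aligned}
\end{equation}
Write $m=\ell+\alpha$. The even function $\psi(\tau)=(\cos\tau)^\alpha P_\ell(\sin\tau)$ solves $\psi''+(m^2+\alpha(1-\alpha)\sec^2\tau)\psi=0$, and $|P_\ell(0)|\asymp\ell^{-\alpha}$ \cite[\S4.7]{Szego}. By variation of constants, for $\tau$ bounded away from $\pi/2$,
\begin{equation}\label{eq:wave}
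\psi=P_\ell(0)\big(\cos m\tau+O(\tau/\ell)\big),\qquad
\psi'=-mP_\ell(0)\big(\sin m\tau+O(\tau/\ell)\big).
\end{equation}
The errors vanish if $M=4$. Consequently, uniformly for $p$ in a compact subset of $(0,1)$ and $\ell\ge4$,
\begin{equation}\label{eq:asy}
e_\ell=c_\ell\,\ell^{-M/2}\big(\sin m\tau+O(1/\ell)\big),\qquad
h_\ell=c_\ell'\,\ell^{-1-M/2}\big(\cos m\tau+O(1/\ell)\big),
\end{equation}
where $c_\ell,c_\ell'$ are continuous in $p$ and $|c_\ell|\asymp|c_\ell'|\asymp1$.

When $h_\ell$ is unusually small, we perturb by the harmonic $Y_\ell=\operatorname{Re}(x_1+ix_2)^\ell$. This gains only near a great circle, so a second perturbation must spread the gain over the sphere. Put
\[
\rho=|x_1+ix_2|,\qquad \gamma=2^{-\alpha-1},\qquad F=\rho^{2\ell}-\gamma\rho^\ell,\qquad J=\sqrt\ell\,\log\ell,
\]
and let $F_j$ be the harmonic component of $F$ of degree $j$. As $\ell\to\infty$,
\begin{equation}\label{eq:F}
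F_0\asymp\ell^{-\alpha},\qquad
\sum_{j\le J}\|F_j\|_\infty\le\ell^{1/4+o(1)},\qquad
\Big\|\sum_{j>J}F_j\Big\|_\infty=o(\ell^{-\alpha}).
\end{equation}
To see this, note that $\rho^2$ has the law $\mathrm{Beta}(1,\alpha)$, so $\int\rho^{2k}d\mu_0\sim\Gamma(1+\alpha)k^{-\alpha}$. This gives the first claim, with $F_0>0$, and also $\|F\|_2=O(\ell^{-\alpha/2})$. The second follows from $\|F_j\|_\infty\le C(1+j)^\alpha\|F_j\|_2$ and Cauchy--Schwarz. For the third, $y^k$ is within $2e^{-n^2/2k}$ of a polynomial of degree $n$ on $[-1,1]$ \cite{NR}. Taking $y=\rho^2$ shows that the tail has $L^2$ norm $O(e^{-c\log^2\ell})$. It has degree at most $2\ell$, so its supremum is larger by at most a power of $\ell$.

\begin{lemma}\label{lem:beam}
Consider a sequence of triples $(p,\ell,\eps)$ with $\ell\to\infty$ and $0<\eps\le1/2$, for which $e_\ell$ and the denominators below are nonzero. Put
\[
B=\frac{\kappa s\,\eps^2e_\ell^2}{4},\qquad
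g=B\Big(\frac{Y_{2\ell}}{h_{2\ell}}+\sum_{2\le j\le J}\frac{F_j}{h_j}\Big).
\]
Suppose that $\eps|h_\ell|\le\gamma B$, that $\|g\|_\infty\to0$, and that $s\|\cE g\|_\infty^2/B=o(\ell^{-\alpha})$. Then eventually $p\notin E_M$.
\end{lemma}

\begin{proof}
Let $f=\eps Y_\ell+g$. Use $(a+b)^2\ge a^2/2-b^2$, together with $2Y_\ell^2=\rho^{2\ell}+Y_{2\ell}$ and $|Y_\ell|\le\rho^\ell$. Then
\[
\kappa s(\cE f)^2-\cH f\ \ge\ B(F+Y_{2\ell})-\cH g-\kappa s(\cE g)^2
=B\Big(F_0+\sum_{j>J}F_j\Big)-\kappa s(\cE g)^2 .
\]
This is eventually positive everywhere by \eqref{eq:F}, and Lemma \ref{lem:gain} applies.
\end{proof}

\section{Optimal Placement}\label{sec:opt}

\subsection{$K=N-r$, $r=o(N)$}

\begin{theorem}\label{thm:few}
Fix $M\ge3$. If $r\ge2$ and $r/N\to0$, then
\[
\lambda^*(M,N,N-r)=\frac NM-r+(1+o(1))\,r\Big(\frac{\omega D_{M-1,r}}{N}\Big)^{2/(M-1)}.
\]
Tight frames attain this asymptotic value.
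\end{theorem}

\begin{proof}
Write $D=D_{d,r}$ and $v_N=(\omega D/N)^{2/d}$, which tends to $0$ by \eqref{eq:Dbounds}. An \emph{$\eps$-patch} is a subset of $\mP$ of diameter at most $\eps$ that is the image of a closed cube $Q_j\subset\mR^d$ under a $(1+\eps)$-bi-Lipschitz map $\varphi_j$. Fine grids in normal coordinates give a finite family of disjoint $\eps$-patches with $\sum|Q_j|\ge(1-\eps)\omega$. They also give a finite cover by $\eps$-patches with $\sum|Q_j|\le(1+\eps)\omega$.

\medskip\noindent\emph{Step 1: construction.}
Take the disjoint family and put $h^d=(1-2\eps)\omega D/N$. Apply Lemma \ref{lem:cube}(b) to each cube $h^{-1}Q_j$, whose side $L_j$ tends to infinity. Use the points $\varphi_j(hX_j')$ as columns. Patch $j$ receives $(1+o(1))D|Q_j|h^{-d}$ of them. For large $N$ the total lies between $N$ and $(1+O(\eps))N$, and we discard the surplus.

Suppose that $r$ columns have mean $\sin^2\angle(a_i,x)$ less than $h^2$ for some $x$. One of them, in patch $j$ say, is within $2h$ of $x$. So at least $r$ points of $\varphi_j(hX_j)$ lie within $\eta=2h+2h\sqrt{L_j}$ of $x$. Since $\eta\to0$, no other patch comes this close to $x$. Replace any of the $r$ columns that is farther than $\eta$ from $x$ by an unused one of these points. The mean does not increase. Now \eqref{eq:pack} for $X_j$, read in normal coordinates at $x$, shows that the mean is at least $(1-o(1))(1+\eps)^{-2}h^2$.

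Thus $\min_R\rad^2(R)\ge(1-O(\eps))v_N$. Let $\eps\to0$ slowly. The columns become equidistributed, so Lemma \ref{lem:tight} and \eqref{eq:tight} give the required tight frames.

\medskip\noindent\emph{Step 2: a local constraint on an optimal design.}
Let $A$ be optimal and write $\lambda=\lambda(A,N-r)=N/M-r+rv$. Step 1 gives $v>0$. We must show $v\le(1+o(1))v_N$. Put $S=AA^T$ and $G=(S-\lambda I)/r$. By the definition of $\lambda$,
\begin{equation}\label{eq:G}
G\succeq\frac1r\sum_{i\in R}a_ia_i^T\qquad\text{whenever }|R|=r .
\end{equation}
Averaging over $R$ gives $G\succeq S/N\succeq(\lambda/N)I$. So $\|G^{-1}\|\le2M$ for large $N$. Also $\tr G=M(1-v)$.

Define $U(x)=x^T(G^{-1}-I)x$ on unit vectors. The eigenvalues $\xi$ of $G$ lie in $(0,M)$ and satisfy $1/\xi-1=(1-\xi)+(1-\xi)^2/\xi$. Since $S=\lambda I+rG$,
\begin{equation}\label{eq:global}
\sum_{i=1}^NU(a_i)=\lambda(\tr G^{-1}-M)+rMv\ \ge\ Nv+\frac{\lambda}{M}\|G-I\|^2 .
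\end{equation}

Let $b_i=G^{-1/2}a_i$. For a unit vector $x$, split each $b_i$ into its components along and orthogonal to $G^{-1/2}x$. By \eqref{eq:G}, the first components have mean square at most $1$ over $R$. The second has length at most $\|G^{-1/2}\|\sin\angle(a_i,x)$. As $|b_i|^2=1+U(a_i)$, we obtain
\begin{equation}\label{eq:local}
\frac1r\sum_{i\in R}U(a_i)\le\|G^{-1}\|\rad^2(R).
\end{equation}
For fixed $\eps>0$, a ball of radius $\sqrt{\eps/(4M)}$ therefore contains fewer than $r$ columns with $U\ge\eps$. So there are $O_\eps(r)=o(N)$ such columns. Since $U\le2M$, the sum in \eqref{eq:global} is $o(N)$. Hence $G\to I$. In particular the factor in \eqref{eq:local} is $1+o(1)$, and $u=\max|U|$ is positive and tends to $0$.

\medskip\noindent\emph{Step 3: columns with $U\ge\eps u$.}
Fix a small $\eps>0$, cover $\mP$ by $\eps^2$-patches, and assign each such column to a patch containing it. Suppose patch $j$ receives $n_j>0$ columns, and let $u_j$ be the least value of $U$ among them. The function $U$ is $2u$-Lipschitz, so $U\le(1+2\eps)u_j$ on this patch.

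By \eqref{eq:local}, the preimages of these columns in $Q_j$, dilated by $(1+\eps)/\sqrt{u_j}$, form an $r$-packing for large $N$. Since $u_j\to0$, Lemma \ref{lem:cube}(a) gives $n_ju_j^{d/2}\le(1+O(\eps))D|Q_j|$. Because $d\ge2$, H\"older's inequality applies, and these columns contribute to $\sum U(a_i)$ at most
\[
(1+O(\eps))\sum_jn_j^{1-2/d}(D|Q_j|)^{2/d}
\le(1+O(\eps))N^{1-2/d}(\omega D)^{2/d}=(1+O(\eps))Nv_N .
\]

\medskip\noindent\emph{Step 4: columns with $0<U<\eps u$.}
For any $\eta>0$, the set $\{|U|\le\eta u\}$ has volume $O(\sqrt\eta)$. Indeed, $G^{-1}-I$ has an eigenvalue $\pm u$. Each line parallel to the corresponding eigenvector meets the cone over this set, within the unit ball, in length $O(\sqrt\eta)$.

For $k\ge1$ put $t=2^{-k}\eps u$, and suppose that $n$ columns satisfy $t<U\le2t$. By \eqref{eq:local}, the balls of radius $\sqrt t/2$ about them cover no point $r$ times. These balls lie in $\{|U|\le2t+u\sqrt t\}$. Hence $nt^{d/2}\le Cr(2^{-k}\eps)^{1/4}$, and the columns contribute at most
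\[
2nt\le CN^{1-2/d}r^{2/d}(2^{-k}\eps)^{1/(2d)} .
\]
By \eqref{eq:Dbounds}, the sum over $k$ is $O(\eps^{1/(2d)})Nv_N$.

Steps 3 and 4 and \eqref{eq:global} give $v\le(1+O(\eps^{1/(2d)}))v_N$ for large $N$. Since $\eps$ is arbitrary, the proof is complete.
\end{proof}

The theorem holds along every sequence with $r/N\to0$. So its relative error is uniformly small once $r/N$ is small.

\subsection{$K=N-2$}

A $2$-packing is the set of centers of a packing of unit balls. Thus $D_{d,2}$ is the optimal center density $\delta_d$ of sphere packings in $\mR^d$.

\begin{corollary}
For fixed $M\ge3$,
\[
\lim_{N\to\infty}N^{2/(M-1)}\Big(\lambda^*(M,N,N-2)-\frac NM+2\Big)=2(\omega\delta_{M-1})^{2/(M-1)}=:c_{M,2}.
\]
\end{corollary}

The solved cases of the sphere packing problem \cite{FT,Hales,Via,CKMRV} give the following values.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
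$M$ & packing used in Step 1 & $\delta_{M-1}$ & $c_{M,2}$\\\hline
$3$ & hexagonal & $1/(2\sqrt3)$ & $2\pi/\sqrt3$\\
$4$ & face-centered cubic & $1/(4\sqrt2)$ & $(\pi^2/2)^{2/3}$\\
$9$ & $E_8$ & $1/16$ & $2\pi/105^{1/4}$\\
$25$ & Leech & $1$ & $4\pi/(23!!)^{1/12}$
\end{tabular}
\end{center}

\section{Uniform Placement}\label{sec:unif}

\subsection{$K\sim pN$, $M\ge3$}

Optimality of the uniform design forces a Diophantine condition on $p$.

\begin{lemma}\label{lem:dioph}
Let $\mathcal I\subset E_M$ be a nonempty compact set on which neither $\cos\alpha\tau$ nor any $h_\ell$ vanishes. Then there is $c_{\mathcal I}>0$ with $|h_\ell|\ge c_{\mathcal I}\,\ell^{-M}$ for all $p\in\mathcal I$ and all even $\ell\ge2$.
\end{lemma}

\begin{proof}
The numbers $b_j=\min_{p\in\mathcal I}j^M|h_j|$ are positive. If their infimum is zero, there is a sequence $\ell\to\infty$ along which $b=b_\ell\to0$ and $b_j\ge b$ for all $j<\ell$. Choose $p\in\mathcal I$ attaining $b_\ell$.

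By \eqref{eq:asy}, $\cos m\tau\to0$. Hence $e_\ell^2\asymp\ell^{-M}$. Also $\cos(2\ell+\alpha)\tau=-\cos\alpha\tau+o(1)$, so $|h_{2\ell}|\asymp\ell^{-1-M/2}$. In Lemma \ref{lem:beam} take $\eps=4|h_\ell|/(\gamma\kappa se_\ell^2)\asymp b$. Then $\eps|h_\ell|=\gamma B$ and $B\asymp b^2\ell^{-M}$. For $2\le j\le J$ we have $|h_j|\ge bj^{-M}$ and $e_j=O(j^{-M/2})$. By \eqref{eq:F}, with constants depending on $\mathcal I$,
\begin{align*}
\|g\|_\infty&\le CB\big(\ell^{1+M/2}+b^{-1}\ell^{M/2+1/4+o(1)}\big)\to0,\\
\|\cE g\|_\infty^2/B&\le CB\big(\ell+b^{-1}\ell^{M/4+1/4+o(1)}\big)^2
\le C\ell^{-2\alpha}+\ell^{-\alpha-1/2+o(1)}=o(\ell^{-\alpha}).
\end{align*}
So eventually $p\notin E_M$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:all}
For every $M\ge3$, the set $E_M$ is nowhere dense, and it misses an interval $(p_M,1)$ with $p_M<1$.
\end{theorem}

\begin{proof}
By \eqref{eq:asy}, any interval of values of $p$ contains a zero of $h_\ell$ for all large $\ell$. By Baire's theorem, $\inf_\ell\ell^M|h_\ell|=0$ on a residual set. Remove the countably many zeros of the analytic functions $h_\ell$ and $\cos\alpha\tau$. What remains is dense, and it misses $E_M$ by Lemma \ref{lem:dioph} applied to single points. As $E_M$ is closed, it is nowhere dense.

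Now let $p=1-q$ with $q\to0$. The worst failure set for $\mu_0$ is a ball in $\mP$ of volume $q\omega$. Therefore
\[
\Lambda_{1-q}(\mu_0)=\frac1M-q+\Big(\frac d{d+2}+o(1)\Big)q\Big(\frac{q\omega}{V_d}\Big)^{2/d}.
\]
By the uniformity in Theorem \ref{thm:few}, it suffices to find $\theta>d/(d+2)$ with
\begin{equation}\label{eq:theta}
\liminf_{r\to\infty}D_{d,r}/r\ \ge\ \theta^{d/2}/V_d .
\end{equation}

Put $\Psi(t,k)=V_d^{-1}\int_{\mR^d}(t-|y|^2)_+\cos ky_1\,dy$. For $k>0$, the numbers $\Psi(1,k)$ and $\partial_t\Psi(1,k)$ are positive multiples of the Bessel functions $J_{d/2+1}(k)$ and $J_{d/2}(k)$, which have no common positive zero. By McMahon's expansion \cite[\S15.53]{Watson}, a large zero $k$ of $J_{d/2+1}$ lies at distance $(c+o(1))/k$ from $\frac\pi4\mathbb Z$, with $c>0$. So $2k$ is not a zero. We may thus fix $k$ with
\[
\Psi(1,k)=0,\qquad a=\partial_t\Psi(1,k)\ne0,\qquad b=\Psi(1,2k)\ne0 .
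\]
For small $\eps>0$, let $\mu$ be the measure on $\mR^d$ with density
\[
V_d^{-1}\Big(1+\eps\cos ky_1+\frac{\eps^2a^2}{2db}\cos2ky_1\Big).
\]
For any probability measure $\nu\le\mu$, any $z$, and $t=1+O(\eps)$,
\begin{align*}
\int|y-z|^2d\nu&\ge t-\int(t-|y-z|^2)_+\,d\mu\\
&=\frac d{d+2}-\frac d4(t-1)^2-\eps a(t-1)\cos kz_1-\frac{\eps^2a^2}{2d}\cos2kz_1+O(\eps^3).
\end{align*}
At $t=1-(2\eps a/d)\cos kz_1$ this equals $d/(d+2)+\eps^2a^2/(2d)+O(\eps^3)$, uniformly in $z$. Fix $\eps$ so that it is always at least some $\theta>d/(d+2)$.

Tile $\mR^d$ by cubes $Q$ of side $r^{-1/(2d)}$ and put $\lfloor r\mu(Q)\rfloor$ points in each. Their density is $(1+o(1))r/V_d$. Given $r$ of the points, spread the mass $1/r$ of each over its cube in proportion to $\mu$. This produces a probability measure $\nu\le\mu$. Hence the root mean square distance of the $r$ points from any $z$ is at least $\sqrt\theta-o(1)$. Rescaling proves \eqref{eq:theta}.
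\end{proof}

For $M=3$, the repeated directions of \cite{AXD} suggest an explicit choice. Let $3$ divide $r$, and put $2r/3$ points at each site of a hexagonal lattice of spacing $3/\sqrt2$. Among any $r$ points, at least $2r^2/9$ pairs lie at different sites, so \eqref{eq:pack} holds. The density is $\theta r/\pi$ with $\theta=8\pi/(27\sqrt3)\approx0.537$. The uniform design corresponds to $\theta=1/2$.

\subsection{$K\sim pN$, $M=3$}

Here $w=1/2$, $\alpha=1/2$ and $s=p=\sin\tau$.

\begin{theorem}\label{thm:three}
The set $E_3$ is finite, and $\arcsin p$ is a rational multiple of $\pi$ for every $p\in E_3$. In particular, the uniform design in $\mR^3$ is suboptimal for every rational $p\in(0,1)$ other than possibly $1/2$.
\end{theorem}

\begin{proof}
\emph{Step 1: small $p$ do not belong to $E_3$.}
Let $p\to0$. For $j=O(1/p)$, \eqref{eq:wave} gives $P_j(y)=P_j(0)(\cos(j+\frac12)y+O(p))$ on $[0,p]$. With $z=(j+\frac12)p$, it follows that
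\[
e_j=P_j(0)\,p\Big(\frac{\sin z}z+O(p)\Big),\qquad
h_j=P_j(0)\,p^3\Big(\frac{2(\sin z-z\cos z)}{z^3}+O(p)\Big).
\]
Let $z_0$ be the first positive root of $\tan z=z$. Then $\sin z_0\ne0$ and $\tan2z_0=2z_0/(1-z_0^2)\ne2z_0$. Choose an even $\ell$ with $|(\ell+\frac12)p-z_0|\le p$. We get
\[
h_\ell=O(p^{9/2}),\qquad e_\ell^2\asymp p^3,\qquad |h_{2\ell}|\asymp p^{7/2},\qquad e_{2\ell}=O(p^{3/2}).
\]
For $2\le j\le J$ we get $|h_j|\asymp p^3j^{-1/2}$ and $e_j/h_j=\frac32p^{-2}(1+O(p\log^2\ell))$.

Take $\eps=1/2$ in Lemma \ref{lem:beam}. Then $B\asymp p^4$, so $h_\ell=o(B)$. By \eqref{eq:F}, $\|g\|_\infty\le p^{1/2-o(1)}$. The sum $\sum_{2\le j\le J}F_j$ is uniformly bounded, so the formula for $e_j/h_j$ and \eqref{eq:F} give $\|\cE g\|_\infty=O(Bp^{-2})$. Thus $s\|\cE g\|_\infty^2/B=O(p)=o(\ell^{-1/2})$, and the lemma applies. Together with Theorem \ref{thm:all}, this shows that $E_3$ is compact.

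\medskip\noindent\emph{Step 2: no $h_\ell$ vanishes on $E_3$.}
Suppose $h_\ell=0$. Then $e_\ell\ne0$, for otherwise \eqref{eq:parts} would make $s$ a double root of $P_\ell$. Write the roots of $P_\ell$ as $\pm\sin\tau_i$ with $0<\tau_i<\pi/2$. By Dirichlet's theorem there are arbitrarily large even $j$ for which $j\tau$ and all $j\tau_i$ are as close as we wish to $2\pi\mathbb Z$. For such $j$, \eqref{eq:wave} and \eqref{eq:asy} show that $h_j\ne0$ and that $P_j/P_j(0)$ is positive at every root of $P_\ell$.

Put $Y=P_\ell(x_1)$ and $Z=\delta P_j(x_1)/P_j(0)$. For small $\delta>0$ we have $Y^2+Z>0$ on the whole sphere. The function $f=\eps Y-\eps^2\kappa se_\ell^2Z/h_j$ satisfies
\[
\kappa s(\cE f)^2-\cH f=\eps^2\kappa se_\ell^2(Y^2+Z)+O(\eps^3).
\]
For small $\eps$, Lemma \ref{lem:gain} gives $p\notin E_3$.

\medskip\noindent\emph{Step 3: finiteness.}
If $E_3$ is nonempty, apply Lemma \ref{lem:dioph} to $\mathcal I=E_3$, and put $\beta=2\tau/\pi$. By \eqref{eq:asy} with $\ell=2k$, there are $c>0$ and $k_0$ such that
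\[
|\cos\pi(k\beta+\beta/4)|\ge ck^{-1/2}\qquad(p\in E_3,\ k\ge k_0).
\]
Suppose that $n\ge k_0$ is the denominator of a continued fraction convergent of $\beta$. The numbers $k\beta$ with $n\le k<2n$ come within $3/n$ of every residue modulo $1$. Hence $c(2n)^{-1/2}\le3\pi/n$, which bounds $n$ independently of $p$. So $\beta\in(0,1)$ is rational with bounded denominator.

The last assertion follows from Niven's theorem \cite{Niven}: the only rational number in $(0,1)$ that is the sine of a rational multiple of $\pi$ is $1/2$.
\end{proof}

\subsection{$K\sim pN$, $M=4$}

\begin{theorem}\label{thm:four}
The set $E_4$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Now $m=\ell+1$ is odd and \eqref{eq:wave} is exact. For fixed $p$, \eqref{eq:parts} gives
\[
\ell^4|h_\ell|\asymp\big|m\cos m\tau-\chi\sin m\tau+O(1/m)\big|,\qquad
\chi=\frac{1-4s^2}{s\cos\tau}.
\]
Put $\beta=2\tau/\pi$. The right side tends to $0$ along any sequence of odd integers $m\to\infty$ and $n$ for which $m(m\beta-n)\to-2\chi/\pi$. Only countably many $p$ are zeros of some $h_\ell$. By Lemma \ref{lem:dioph}, it therefore suffices to show that for almost every $\beta$, every real number is such a limit of $m(m\beta-n)$.

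Fix $m_0$ and an open interval $\mathcal J$ with rational endpoints. Let $W$ be the union of the intervals $n/m+m^{-2}\mathcal J$ over odd $n$ and odd $m\ge m_0$. Two consecutive convergents of an irrational $\beta$ and their mediant represent all three nonzero classes of $(n,m)$ modulo $2$. So $|\beta-n/m|\le4/m^2$ for infinitely many pairs of odd integers. Thus $W$ occupies a fixed positive proportion of arbitrarily small intervals centered at $\beta$.

The complement of $W$ therefore has no irrational density point, and it is null by Lebesgue's density theorem. Intersecting the countably many sets $W$ finishes the proof.
\end{proof}

\section{Conclusion and Future Work}

In each fixed dimension $M\ge3$, worst-case sensing with $2\le r=o(N)$ failures is asymptotically a packing problem in $\mR^{M-1}$, and tight frames suffice to attain the asymptotic optimum. With a fixed active fraction $p$, the failure of the uniform design found in \cite{AXD} recurs in every dimension for a dense open set of $p$. In $\mR^3$ it recurs for all but finitely many $p$.

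Several questions remain. We have not evaluated $D_{d,r}$ for $r\ge3$, nor found the optimal measure for fixed $p$, and the gains produced by our perturbations may be very small. We do not know whether $E_3$ is empty; the first case to decide is $p=1/2$. Finally, we expect the condition in Lemma \ref{lem:dioph} to hold for almost every $p$ once $M\ge5$. Whether $E_5$ has positive measure is not decided by our method.

\end{document}
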